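# The limits of data-driven weighting for linear inverse problems with known noise variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the equation $\hat r=K\varphi+U$, the weight that minimizes the mean integrated square error (MISE) of the Tikhonov estimator depends on $\varphi$. Florens and Sokullu (2024) propose to estimate it. We determine what this can achieve when, as in their model, only the mean and the variance of $U$ are specified. We take $K$ and the variance to be known, with the variance diagonal in the singular basis of $K$.

With one sample, any weight computed block by block from the norm of the inverted data is dominated at every $\varphi$ by a single nonrandom weight, in worst-case MISE over the noise laws. For arbitrary estimators, the same holds within a factor 2 on all hyperrectangles at once.

With $k$ independent subsample estimates and polynomial or geometric ill-posedness, we find all rate exponents that one estimator can attain under their source condition. For polynomial degree $b>0$, the oracle exponent $\beta$ must be replaced by $2bk\beta/(2bk+1-\beta)$. In that case adaptation to all Sobolev ellipsoids is possible if and only if $k\ge 2b+2$, and it then holds with the exact constant.

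**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 45Q05, 62C07.

**Keywords and phrases:** Inverse problems, optimal weighting, complete class, sample splitting, adaptation.

## 1. Introduction

Let $K:\mathcal E\to\mathcal F$ be a known compact operator between Hilbert spaces, and let $\Sigma$ be a known trace-class operator. We study the estimation of $\varphi$ from

$$\hat r=K\varphi+U,\qquad \mathbb E(U)=0,\qquad \mathbb V(U)=\Sigma/n. \tag{1}$$

As in the theory of generalized least squares, nothing else is assumed about the law of $U$.

For a finite-dimensional parameter, the optimal weight can be estimated at no first-order cost (Hansen, 1982). Moreover, no other use of the moment restrictions does better (Chamberlain, 1987). Florens and Sokullu (2024), henceforth FS, take up this programme for model (1). They show that the optimal weight depends on the Fourier coefficients of $\varphi$, and that it yields the rate $n^{-\beta}$ under an extended source condition. They then estimate the weight. They state that the rate is preserved when the weight and the estimator are computed from separate halves of the sample.

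We ask how far any procedure of this kind can go. The answer depends on the number $k$ of independent observations of $K\varphi$ that it uses.

For $k=1$, estimating the weight does not improve the MISE that can be guaranteed under (1). Theorem 1 shows that a blockwise data-driven weight is dominated by one nonrandom weight, simultaneously for all $\varphi$ and with no loss in the constant. Theorem 2 extends this to all estimators, within a factor 2, for the maximal risk on each hyperrectangle.

For $k\ge2$, estimating the weight does help. Theorem 3 gives all the attainable rate exponents under the source condition of FS, for polynomially or geometrically ill-posed problems. In the polynomial case, no fixed $k$ reaches $n^{-\beta}$, even in probability. Theorem 4 treats Sobolev ellipsoids when the degree of ill-posedness is $b$. If $k\ge2b+2$, a feasible weight is asymptotically as good as the best weight chosen with knowledge of the ellipsoid. If $k<2b+2$, every estimator loses a power of $n$ on some ellipsoid. The lower bounds in these two theorems use averages of i.i.d. errors with one known law, and functions $\varphi$ that do not change with $n$.

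This paper is related first to the literature on linear and adaptive estimation. For Gaussian noise, linear estimators are nearly minimax on quadratically convex orthosymmetric sets (Donoho, Liu, and MacGibbon, 1990). Data-driven weights nevertheless achieve much more than any fixed weight. They mimic the coordinatewise oracle up to a logarithm (Donoho and Johnstone, 1994), and they attain the bound of Pinsker (1980) adaptively from one sample (Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2002). Evans and Stark (1996) extend the Stein effect to a class of non-Gaussian laws. Our results show that these gains cannot be guaranteed from two moments alone. Recent versions of the Gauss–Markov theorem drop linearity but keep unbiasedness (Hansen, 2022; see also Pötscher and Preinerstorfer, 2022). Theorems 1 and 2 require neither.

The closest work concerns heavy tails. Averkamp and Houdré (2003) study thresholding with non-Gaussian noise. Comminges, Collier, Ndaoud, and Tsybakov (2021) find the minimax rate for a sparse vector observed once with polynomially tailed noise; at tail index 2, sparsity gives no gain. Peng, Prasadan, and Neykov (2026) recover the Gaussian sparse rate under finite variance when the number of observations is large. For inverse problems, Harrach, Jahn, and Potthast (2020) show that the discrepancy principle for averaged data converges in probability but may fail in MISE. To our knowledge, the pointwise domination in Theorem 1 and the exact dependence on a fixed $k$ are new.

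*Section 2* gives the set-up. *Section 3* treats one sample, *Section 4* treats sample splitting, and *Section 5* concludes. The proofs are in Appendix A.

## 2. The set-up

**Assumption 1.** *There are orthonormal bases $(\phi_j)_{j\ge1}$ of $\mathcal E$ and $(\psi_j)_{j\ge1}$ of $\mathcal F$ such that $K\phi_j=\lambda_j\psi_j$ and $\Sigma\psi_j=\sigma_j^2\psi_j$, with $\lambda_j,\sigma_j>0$.*

FS do not require $\Sigma$ to be diagonal, although their formulas involve only its diagonal. The assumption holds in their instrumental variable example, where $\Sigma$ is proportional to $K$. Put

$$\theta_j=\langle\varphi,\phi_j\rangle,\qquad \tau_j=\sigma_j^2/\lambda_j^2,\qquad v_j=\tau_j/n.$$

The spectral form of (1) is

$$X_j:=\langle\hat r,\psi_j\rangle/\lambda_j=\theta_j+\xi_j,$$

where the $\xi_j$ are centred and uncorrelated with variances $v_j$. We call $\varphi$ *finite* if only finitely many $\theta_j$ are nonzero.

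Let $A$ be a weighting operator with eigenvectors $\psi_j$ and eigenvalues $\lambda_{Aj}$. The minimizer of $\|A\hat r-AK\varphi\|^2+\alpha\|\varphi\|^2$ is $\sum_jw_jX_j\phi_j$, where

$$w_j=\frac{\lambda_{Aj}^2\lambda_j^2}{\alpha+\lambda_{Aj}^2\lambda_j^2}.$$

We therefore call any $w\in[0,1]^{\mathbb N}$ a *weight*, allowing $w_j=1$ as a limiting case. A nonrandom weight has the same MISE under every law of $U$:

$$R(w,\varphi)=\sum_j\{w_j^2v_j+(1-w_j)^2\theta_j^2\}.$$

The oracle weight of FS is $w_j=\theta_j^2/(\theta_j^2+v_j)$. For $\beta\in(0,1)$, its MISE is at most $S_\beta(\varphi)n^{-\beta}$, where

$$S_\beta(\varphi)=\sum_j|\theta_j|^{2(1-\beta)}\tau_j^\beta .$$

We read their extended source condition as $S_\beta(\varphi)<\infty$ for the $\beta$ that appears in the rate. Their feasible weight is

$$\hat w_j=\frac{h_j^2X_j^2}{v_j+h_j^2X_j^2},\qquad h_j=\frac{\lambda_j^2}{\alpha+\lambda_j^2}. \tag{2}$$

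The MISE of a nonlinear estimator depends on the law of $U$. The best bound on it that model (1) implies is

$$\overline R(\hat\varphi,\varphi)=\sup\ \mathbb E\|\hat\varphi-\varphi\|^2,$$

where $\varphi$ is fixed and the supremum is over all noise laws allowed by (1).

For a finite set $B$ of indices, we write $X_B$ and $\theta_B$ for the subvectors, and

$$v_B=\max_{j\in B}v_j,\qquad N_B=\sum_{j\in B}v_j.$$

## 3. MISE optimality with one sample

Partition $\mathbb N$ into finite blocks. A *blockwise rule* estimates $\theta_B$ by $u_B(\|X_B\|^2)X_B$, where $u_B:[0,\infty)\to[0,1]$ is any measurable function. Examples are the weight (2), its iterates, hard and soft thresholding, and the blockwise Stein rule.

**Theorem 1.** *Let Assumption 1 hold, fix $n$, and let $\hat\varphi$ be a blockwise rule.*

1. *There is a nonrandom weight $w$ such that*
$$R(w,\varphi)\le\overline R(\hat\varphi,\varphi)\qquad\text{for every }\varphi\in\mathcal E.$$
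2. *If $u_B(z)\to1$ as $z\to\infty$ for every block, then $\overline R(\hat\varphi,\varphi)\ge\sum_jv_j$ for every $\varphi$.*

The weight in part 1 does not depend on $\varphi$, so it is feasible. Any MISE bound proved for a blockwise rule from (1) alone therefore holds for a weight that ignores the data.

Part 2 applies to (2) for every $\alpha$. Its guaranteed MISE is no smaller than that of the unregularized inverse, which is infinite when $\sum_j\tau_j=\infty$. This is compatible with consistency in probability.

### 3.1. General estimators

Rules such as the discrepancy principle combine information across blocks. To cover them, write $\varphi'\preceq\varphi$ if $|\langle\varphi',\phi_j\rangle|\le|\theta_j|$ for all $j$.

**Theorem 2.** *Let Assumption 1 hold and fix $n$. For every measurable estimator $\hat\varphi=\hat\varphi(\hat r)$, there is a nonrandom weight $w$ such that*

$$R(w,\varphi)\le2\sup_{\varphi'\preceq\varphi}\overline R(\hat\varphi,\varphi')\qquad\text{for every }\varphi\in\mathcal E.$$

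*If $\overline R$ is taken only over averages of $n$ i.i.d. centred errors with variance $\Sigma$, the same holds with $e=2.718\ldots$ in place of $2$.*

The supremum over $\varphi'$ has no effect on a bound that increases with each $|\theta_j|$. The oracle MISE and all bounds from source conditions are of this kind. Some such supremum is needed: the estimator $X_1(\phi_1+\phi_j)$ has MISE $2v_1$ on the line spanned by $\phi_1+\phi_j$, while a weight with bounded MISE on that line has MISE at least $v_j$.

## 4. Sample splitting

We now observe $\hat r_l=K\varphi+U_l$ for $l=1,\dots,k$, where the $U_l$ are independent and each satisfies (1). The number $k$ is fixed; FS use $k=2$. An estimator is any measurable function of $(\hat r_1,\dots,\hat r_k)$, and $\overline R$ is the supremum of its MISE over these noise laws. We write $X^l=\theta+\xi^l$ for the $l$th spectral observation and $\bar X$ for their average.

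**Assumption 2.** *We have $\tau_j\to\infty$, and there are $\delta\ge0$ and $\Gamma>1$ such that $\#\{j:T\le\tau_j\le\Gamma T\}\asymp T^\delta$ as $T\to\infty$.*

If $\tau_j\asymp j^{2b}$ with $b>0$, then $\delta=1/(2b)$. If $\tau_j$ grows geometrically, as for the spectrum in the simulations of FS, then $\delta=0$.

### 4.1. The feasible estimator

Let $k\ge2$. Given a block $B$ and a threshold $t$, put

$$\hat w_B=\frac{\sum_{l\ne m}\langle X_B^l,X_B^m\rangle}{k(k-1)\|\bar X_B\|^2}\qquad\text{if }\ \langle X_B^l,X_B^m\rangle>t\|X_B^l\|\ \text{ for all }l\ne m, \tag{3}$$

and $\hat w_B=0$ otherwise. Then $\hat w_B\in[0,1]$, and we estimate $\theta_B$ by $\hat w_B\bar X_B$.

The ratio in (3) is a Stein factor built from cross products, in the spirit of Wang, Tong, Cao, and Miao (2014). The condition requires the subsamples to agree, which is the idea behind the median of means (Nemirovsky and Yudin, 1983).

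**Proposition 1.** *Let Assumption 1 hold, $k\ge2$ and $t^2\ge v_B$, and put $x=\|\theta_B\|^2$. For every noise law, with $C$ depending only on $k$,*

$$\mathbb E\|\hat w_B\bar X_B-\theta_B\|^2\le\min_{0\le w\le1}\Big\{\frac{w^2N_B}{k}+(1-w)^2x\Big\}+C\min\{x,\;t^2+t\sqrt{N_B}\}+CN_B\Big(\frac{v_B}{t^2}\Big)^{k-1}.$$

When $v_B\ll t^2\ll N_B$, both remainders are $o(N_B)$. Two subsamples thus restore the Stein effect that Theorem 1 excludes for one.

### 4.2. A lower bound

The last term in Proposition 1 is the cost of noise that imitates a signal in all $k$ subsamples. One noise law is enough to show that this cost is unavoidable. Let

$$\varepsilon=G+\sum_{q\ge1}2^q(\Pi_q-\Pi'_q),\qquad \nu_q=\frac1{4^{q+1}q(q+1)},$$

where $G\sim\mathcal N(0,1/2)$, the variables $\Pi_q,\Pi_q'$ are Poisson with mean $\nu_q$, and all are independent. Then $\varepsilon$ is symmetric, has a smooth positive density, and has variance 1.

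Let $P^*$ be the model in which each $U_l$ is the average of $n$ independent copies of $\sum_j\sigma_j\varepsilon_j\psi_j$, the $\varepsilon_j$ being independent copies of $\varepsilon$. The estimator may use knowledge of this law.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Let $k\ge1$, $0<p\le2$, $\gamma>0$ and $0<\omega\le\gamma/(1+\gamma)$, and put*

$$\mathcal S=\Big\{\varphi:\sum_j(\tau_j^\gamma\theta_j^2)^{p/2}<\infty\Big\},\qquad D=k-1+\frac{k+\delta}{\gamma}.$$

*Suppose that under $P^*$ a sequence of estimators has MISE $O(n^{-\omega})$ at each $\varphi\in\mathcal S$. Then there are a finite $\varphi_0$ and $c>0$ such that, for all large $n$, its MISE at $\varphi_0$ is at least*

$$c\,n^{-(k-\omega D)}(\log n)^{-2k}.$$

### 4.3. Rates under the extended source condition

For $\beta\in(0,1)$ and $\kappa>0$, define

$$\beta_k=\frac{k\beta}{k+\delta(1-\beta)},\qquad \omega_\kappa(\beta)=\min\Big\{\kappa,\ \frac{(k-\kappa)\beta_k}{k-\beta_k}\Big\}.$$

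We have $\omega_\kappa(\beta)\le\beta_k\le\beta$. The first inequality is an equality exactly when $\kappa=\beta_k$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\ge1$.*

1. *For each $\kappa\in(0,1]$, there is a sequence of estimators such that, for all $\beta\in(0,1)$ and $L>0$,*
$$\sup_{S_\beta(\varphi)\le L}\overline R(\hat\varphi,\varphi)=O(n^{-\omega_\kappa(\beta)}\log n).$$
2. *Let $0<\omega\le\kappa$. Suppose that under $P^*$ a sequence of estimators has MISE $O(n^{-\omega})$ at each $\varphi$ with $S_\beta(\varphi)<\infty$, and $O(n^{-\kappa})$ at each finite $\varphi$. Then $\omega\le\omega_\kappa(\beta)$.*
3. *Let $\delta>0$ and $\omega>\beta_k$. For every sequence of estimators, there is a $\varphi$ with $S_\beta(\varphi)<\infty$ such that $\|\hat\varphi-\varphi\|^2$ is not $O_p(n^{-\omega})$ under $P^*$.*

The theorem has three consequences.

First, the curves $\omega_\kappa$, $0<\kappa\le1$, describe all attainable exponents. A finite $\varphi$ satisfies every source condition. By part 2, the exponents of any estimator therefore lie below $\omega_\kappa$, where $\kappa$ is their supremum over $\beta$. The best exponent for a given $\beta$ is $\beta_k$. No estimator attains it for two values of $\beta$, even when $\delta=0$.

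Second, the oracle has MISE $O(1/n)$ at each finite $\varphi$. An estimator that shares this property has exponent at most $(k-1)\beta_k/(k-\beta_k)$, which is zero for $k=1$.

Third, Theorem 3 of FS needs further assumptions. Take $\lambda_j=j^{-2}$, $\sigma_j=j^{-1}$ and $\beta=1/2$. The source condition is then $\sum_jj|\theta_j|<\infty$, and it implies their Assumption 3. Their Theorems 1 and 3 would give a squared error $O_p(n^{-1/2})$ for $k=2$ and fixed $\alpha$. By part 3, no estimator based on $(\hat r_1,\hat r_2)$ has an exponent above $4/9$ at all these $\varphi$.

### 4.4. The number of subsamples needed for adaptation

We now replace the coordinatewise oracle by one that knows only a smoothness class. Put

$$W(s,L)=\Big\{\varphi:\sum_jj^{2s}\theta_j^2\le L\Big\},\qquad R_n^*(s,L)=\inf_w\sup_{\varphi\in W(s,L)}\sum_j\Big\{\frac{w_j^2v_j}{k}+(1-w_j)^2\theta_j^2\Big\}.$$

This is the risk of the best nonrandom weight applied to $\bar X$. When $\tau_j\asymp j^{2b}$, it has order $n^{-2s/(2s+2b+1)}$.

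**Theorem 4.** *Let Assumption 1 hold with $\tau_j\asymp j^{2b}$, $b>0$. For $s_0\ge0$, put*

$$\kappa_0=\frac{2s_0+k-1}{2s_0+2b+1}.$$

1. *If $k\ge2$, there is a sequence of estimators of the form (3), not depending on $s$ or $L$, such that*
$$\sup_{\varphi\in W(s,L)}\overline R(\hat\varphi,\varphi)\le(1+o(1))R_n^*(s,L) \tag{4}$$
*for all $L>0$ and all positive $s\ge s_0$ with $2s/(2s+2b+1)<\kappa_0$.*
2. *Let $k\ge1$ and $s_0>0$. Suppose that under $P^*$ a sequence of estimators has MISE $O(n^{-2s_0/(2s_0+2b+1)})$ at each $\varphi\in\bigcup_LW(s_0,L)$. Then at some finite $\varphi_0$ its MISE is at least $cn^{-\kappa_0}(\log n)^{-2k}$ for large $n$.*

*In particular, one sequence of estimators can guarantee the order of $R_n^*(s,L)$ for all $s,L>0$ if and only if $k\ge2b+2$. In that case it can be chosen to satisfy (4) for all $s,L>0$.*

In the example of Section 4.3 we have $b=1$. Four subsamples then give adaptation with the exact constant, while with three every estimator loses a power of $n$ on some ellipsoid. The lower bound covers any cross-validation criterion computed from the $\hat r_l$.

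## 5. Conclusion

Under Assumption 1, and with only two moments of the noise specified, the value of estimating the weight comes from independent replication. With one sample, nonrandom weights dominate blockwise rules exactly, and all rules within a factor 2 on hyperrectangles. With $k$ subsamples, Theorem 3 gives the attainable exponents, and for polynomial ill-posedness full adaptation begins at $k=2b+2$.

We have not determined the best constant in Theorem 2, the logarithmic factors in Theorem 3, or the boundary case $2s/(2s+2b+1)=\kappa_0$ in Theorem 4. The lower bounds concern estimators that use only $\hat r_1,\dots,\hat r_k$. Since $\beta_k\to\beta$ as $k\to\infty$, they give a reason to keep the individual observations when these are available.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

*Proof.* Fix a block and drop its subscript. Put $x=\|\theta\|^2$ and

$$\ell_x(w)=Nw^2+(1-w)^2x.$$

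This convex function is minimized at $w_x=x/(x+N)$.

*Step 1: noise that puts the data on a sphere.* Let $z\ge x$. Choose an index $j$ in the block with probability $v_j/N$. The roots of

$$y^2+2\theta_jy=z-x$$

have a nonpositive product, so they support a law with mean zero. Draw $y$ from this law, and let $\xi$ equal $y$ in coordinate $j$ and zero elsewhere. Then $\|\theta+\xi\|^2=z$.

Taking expectations in the equation gives $\mathbb E(y^2\mid j)=z-x$. Hence $\xi$ is centred with variance $\frac{z-x}{N}\operatorname{diag}(v_j)$. The risk of the rule under this noise is

$$u(z)^2(z-x)+(1-u(z))^2x=u(z)^2z-2u(z)x+x.$$

Now replace $z$ by a random $Z\ge x$ with at most two values and $\mathbb EZ=x+N$. The noise then has variance $\operatorname{diag}(v_j)$. Let

$$\rho(x)=\sup_Z\mathbb E\{u(Z)^2Z-2u(Z)x+x\},\qquad I_x=\{w\in[0,1]:\ell_x(w)\le\rho(x)\}.$$

The choice $Z=x+N$ shows that $u(x+N)\in I_x$. So $I_x$ is a nonempty compact interval, and it contains $w_x$.

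*Step 2: any two of these intervals meet.* Let $x<x'$ and put $w=u(x'+N)\in I_{x'}$.

If $w\le w_x$, then $w_x\in[w,w_{x'}]\subset I_{x'}$, so $w_x$ lies in both intervals.

If $w>w_x$, then $x\le x/w<x+N<x'+N$. Let $Z$ take the values $x/w$ and $x'+N$, with mean $x+N$. At both values,

$$u(Z)^2Z-2u(Z)x\ge w^2Z-2wx.$$

At $Z=x'+N$ this is an equality. At $Z=x/w$ the difference between the two sides is $Z(u(Z)-w)^2$. Taking expectations gives $\rho(x)\ge\ell_x(w)$, so $w$ lies in both intervals.

*Step 3: conclusion.* Compact intervals that meet pairwise have a common point. Use such a point as the weight on the block. Taking the noises of different blocks to be independent gives a law allowed by (1). Therefore

$$\overline R(\hat\varphi,\varphi)\ge\sum_B\rho_B(\|\theta_B\|^2)\ge R(w,\varphi).$$

For part 2, let $Z$ equal a large $z$ with probability $N/(z-x)$, and $x$ otherwise. This gives $\rho(x)\ge u(z)^2N$, which tends to $N$ as $z\to\infty$. □

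### A.2. Proof of Theorem 2

We use noise distributed like the signal, a familiar way to make a Bayes estimator linear (see Akyol, Viswanatha, and Rose, 2012).

*Proof.* Put $\rho(\varphi)=\sup_{\varphi'\preceq\varphi}\overline R(\hat\varphi,\varphi')$, and let $R_d$ be the sum of the first $d$ terms of $R$. The set $[0,1]^{\mathbb N}$ is compact and each $R_d(\cdot,\varphi)$ is continuous. It therefore suffices to find, for each $d$ and each finite family $(\varphi^i)$ with $\rho(\varphi^i)<\infty$, a weight such that $R_d(w,\varphi^i)\le2\rho(\varphi^i)$ for all $i$.

Since $R_d$ is convex in $w$, the minimax theorem reduces this to the following inequality, for every probability vector $(\pi_i)$:

$$\Delta:=\min_w\sum_i\pi_iR_d(w,\varphi^i)=\sum_{j\le d}\frac{c_jv_j}{c_j+v_j}\le2\sum_i\pi_i\rho(\varphi^i), \tag{5}$$

where $c_j=\sum_i\pi_i(\theta_j^i)^2$.

Draw $I$ from $\pi$ and independent random signs $\epsilon_j$, and set

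$$\vartheta=\sum_{j\le d}\epsilon_j\theta_j^I\Big(\frac{v_j}{c_j+v_j}\Big)^{1/2}\phi_j .$$

Then $\vartheta\preceq\varphi^I$. Its first $d$ coordinates are centred and uncorrelated with variances $c_jv_j/(c_j+v_j)\le v_j$, and $\mathbb E\|\vartheta\|^2=\Delta$.

Let $\vartheta^0,\vartheta^1,\dots$ be independent copies of $\vartheta$, and let $\Pi$ be an independent count with mean 1. Take $\varphi=\vartheta^0$ and

$$U=K(\vartheta^1+\dots+\vartheta^\Pi)+G,$$

where $G$ is an independent centred Gaussian element with variance $\Sigma/n-\mathbb V(K\vartheta)\ge0$. This noise is independent of $\vartheta^0$ and satisfies (1). Hence

$$\mathbb E\|\hat\varphi-\vartheta^0\|^2\le\sum_i\pi_i\rho(\varphi^i).$$

Given $\Pi=m$, the observation is a symmetric function of $\vartheta^0,\dots,\vartheta^m$. Writing $\bar\vartheta$ for their average,

$$\mathbb E(\|\hat\varphi-\vartheta^0\|^2\mid\Pi=m)=\frac1{m+1}\sum_{i=0}^m\mathbb E(\|\hat\varphi-\vartheta^i\|^2\mid\Pi=m)\ge\frac1{m+1}\sum_{i=0}^m\mathbb E\|\bar\vartheta-\vartheta^i\|^2=\frac{m\Delta}{m+1}.$$

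Taking $\Pi=1$ proves (5).

If instead $\Pi$ is Poisson with mean 1, then $U$ is infinitely divisible. It is thus an average of $n$ i.i.d. centred errors with variance $\Sigma$. In this case $\mathbb E\{\Pi/(\Pi+1)\}=1/e$, which gives the second claim. □

### A.3. Proof of Proposition 1

*Proof.* Drop the subscript $B$, and let $\Omega$ be the event in (3). For $l\ne m$ put

$$\eta_{lm}=\langle X^l,\xi^m\rangle/\|X^l\|,$$

with $\eta_{lm}=0$ if $X^l=0$. Given $X^l$, the variables $\eta_{lm}$, $m\ne l$, are independent with second moments at most $v$.

On $\Omega$ all cross products are positive, so $k\|\bar X\|\ge\|X^l\|>0$ for every $l$. Also,

$$\hat w\|\bar X\|^2-\langle\theta,\bar X\rangle=\frac1{k(k-1)}\sum_{l\ne m}\|X^l\|\eta_{lm}.$$

Thus $\hat w\bar X$ lies within $\sum_{l\ne m}|\eta_{lm}|$ of the orthogonal projection of $\theta$ on the line spanned by $\bar X$. By Pythagoras' theorem, for every nonrandom $w$,

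$$\|\hat w\bar X-\theta\|^2\le\|w\bar X-\theta\|^2+C\,1_\Omega\sum_{l\ne m}\eta_{lm}^2+x\,1_{\Omega^c}. \tag{6}$$

The first term on the right has mean $w^2N/k+(1-w)^2x$. We bound the other two in two cases.

*Case $x\le t^2/4$.* The last term of (6) is at most $x=\min\{x,t^2\}$. On $\Omega$, every $\eta_{lm}$ exceeds $t/2$, and hence so does every $\|\xi^l\|$. Conditioning on $X^l$ and using Chebyshev's inequality,

$$\mathbb E(\eta_{lm}^21_\Omega)\le\mathbb P(\|\xi^l\|>t/2)\;v\,(4v/t^2)^{k-2}\le N(4v/t^2)^{k-1}.$$

*Case $x>t^2/4$.* Here $\mathbb E\eta_{lm}^2\le t^2\le4\min\{x,t^2\}$. For the last term, write

$$\langle X^l,X^m\rangle=x+\langle\xi^l,\theta\rangle+\|X^l\|\eta_{lm}.$$

If the condition in (3) fails for $(l,m)$, then

$$|\langle\xi^l,\theta\rangle|\ge x/2\qquad\text{or}\qquad\|X^l\|(t+|\eta_{lm}|)\ge x/2.$$

By Chebyshev's inequality, these events have probabilities at most $4v/x$ and $16t^2(x+N)/x^2$. Therefore

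$$x\,\mathbb P(\Omega^c)\le\min\{x,\;C(t^2+t^2N/x)\}.$$

The result follows because $\min\{x,t^2N/x\}\le t\sqrt N$. □

### A.4. Proof of Proposition 2

The last step is a constrained risk inequality in the manner of Brown and Low (1996).

*Proof.* *Step 1: from pointwise to local uniform bounds.* The space $\mathcal S$ is a weighted $\ell_p$ space. It is a complete metric space in which the finite $\varphi$ are dense. Since $\inf_j\tau_j>0$, convergence in $\mathcal S$ implies convergence in $\mathcal E$.

Condition on the Poisson variables. The remaining noise is Gaussian, so the Kullback divergence between the laws of the data at $\varphi$ and $\varphi'$ is at most $kn\sum_j(\theta_j-\theta'_j)^2/\tau_j$. The law of the data is thus continuous in total variation. It follows that $\varphi\mapsto\mathbb E_\varphi\, g(\|\hat\varphi-\varphi\|)$ is continuous for bounded Lipschitz $g$, and that the MISE is lower semicontinuous.

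Consequently the sets

$$F_M=\{\varphi\in\mathcal S:\ \mathbb E_\varphi\|\hat\varphi-\varphi\|^2\le Mn^{-\omega}\text{ for all }n\ge M\},\qquad M\in\mathbb N,$$

are closed, and they cover $\mathcal S$. By Baire's theorem, one of them has an interior point. Hence there are $M$, a finite $\varphi_0$ and $\varrho>0$ such that

$$\varphi_0+a\phi_j\in F_M\qquad\text{whenever }\tau_j^\gamma a^2\le\varrho. \tag{7}$$

*Step 2: the perturbations.* Define $T$ by $16Mn^{-\omega}(\Gamma T)^\gamma=\varrho$, and let $\mathcal J=\{j:T\le\tau_j\le\Gamma T\}$. Then $T\asymp n^{\omega/\gamma}$ and $|\mathcal J|\asymp n^{\omega\delta/\gamma}$.

Since $\omega/\gamma\le1-\omega$, we have $\tau_j/n^2=O(n^{-1-\omega})$ on $\mathcal J$. For large $n$ and each $j\in\mathcal J$, we can therefore choose an integer $q_j\ge1$, with $q_j=O(\log n)$, such that

$$a_j=2^{q_j}\sqrt{\tau_j}/n\qquad\text{satisfies}\qquad4Mn^{-\omega}<a_j^2\le16Mn^{-\omega}.$$

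By (7), $\varphi_j:=\varphi_0+a_j\phi_j$ belongs to $F_M$.

Under $P^*$, the noise $\xi_j^l$ is the sum of $a_j\Pi_{lj}$ and an independent remainder. The $\Pi_{lj}$ are independent Poisson variables with means

$$\mu_j=n\nu_{q_j}=\frac{\tau_j}{4q_j(q_j+1)\,n\,a_j^2}.$$

Replacing $\varphi_0$ by $\varphi_j$ has the same effect on the data as adding 1 to each of $\Pi_{1j},\dots,\Pi_{kj}$. A Poisson variable $\Pi$ with mean $\mu$ satisfies $\mathbb Eg(\Pi+1)=\mathbb E\{\Pi g(\Pi)\}/\mu$. So for every nonnegative function $H$ of the data,

$$\mathbb E_{\varphi_j}H=\mathbb E_{\varphi_0}(\Lambda_jH),\qquad\Lambda_j=\prod_{l=1}^k\frac{\Pi_{lj}}{\mu_j}. \tag{8}$$

The $\Lambda_j$ are independent with mean 1, and

$$\mathbb E\Lambda_j^2=(1+1/\mu_j)^k\le Cn^{k(1-\omega-\omega/\gamma)}(\log n)^{2k}. \tag{9}$$

*Step 3: the risk at $\varphi_0$.* Take $H_j=|\langle\hat\varphi-\varphi_0,\phi_j\rangle|$. Since $\varphi_j\in F_M$, we have $\mathbb E_{\varphi_j}H_j\ge a_j/2$. By (8) and the Cauchy–Schwarz inequality,

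$$\mathbb E_{\varphi_0}H_j^2\ge\frac{a_j^2}{4\,\mathbb E\Lambda_j^2}.$$

Summing over $\mathcal J$ and using (9), the MISE at $\varphi_0$ is at least

$$c\,n^{\omega\delta/\gamma-\omega-k(1-\omega-\omega/\gamma)}(\log n)^{-2k}=c\,n^{-(k-\omega D)}(\log n)^{-2k}.\qquad\square$$

### A.5. Proof of Theorem 3

*Proof.* Put $\gamma=\beta/(1-\beta)$ and $p=2(1-\beta)$. Then $S_\beta(\varphi)=\sum_j(\tau_j^\gamma\theta_j^2)^{p/2}$, and the constant in Proposition 2 is $D=k/\beta_k-1$. Thus $\omega_\kappa(\beta)=\min\{\kappa,(k-\kappa)/D\}$.

*Part 1.* If $S_\beta(\varphi)\le L$, then for every $T>0$,

$$\sum_{\tau_j>T}\theta_j^2\le L^{1/(1-\beta)}T^{-\gamma}. \tag{10}$$

Put $\omega=(k-\kappa)/D$ and $T=n^{\omega/\gamma}$.

If $k=1$, then $T=n^{(1-\kappa)/(1+\delta)}$, which does not depend on $\beta$. Use the weight $w_j=1\{\tau_j\le T\}$. By Assumption 2 its variance is $O(T^{1+\delta}/n)=O(n^{-\kappa})$. By (10) its squared bias is $O(n^{-\omega})$.

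If $k\ge2$, estimate $\theta_j$ by zero when $\tau_j>n$. By (10) this costs $O(n^{-\gamma})$, which is negligible since $\gamma>\beta$. When $\tau_j\le n$, apply (3) to the block $\{j\}$ with

$$t_j^2=v_j\max\{1,\ (n^\kappa v_j\tau_j^\delta)^{1/(k-1)}\}.$$

By Proposition 1, the risk in coordinate $j$ is at most

$$C\min\{\theta_j^2,t_j^2\}+Cn^{-\kappa}\tau_j^{-\delta}.$$

By Assumption 2, the second terms sum to $O(n^{-\kappa}\log n)$. We split the first terms into three groups.

- If $t_j^2=v_j$, then $t_j^2\le n^{-\kappa}\tau_j^{-\delta}$. These indices contribute $O(n^{-\kappa}\log n)$.
- The indices with $\tau_j>T$ contribute $O(n^{-\omega})$, by (10).
- For the other indices, the identity $\kappa-k=-\omega D$ gives
$$\frac{t_j^2}{\tau_j}=\big(n^{\kappa-k}\tau_j^{1+\delta}\big)^{1/(k-1)}\le\big(T^{-\gamma D+1+\delta}\big)^{1/(k-1)}=T^{-(1+\gamma)}.$$
We have $\min\{\theta_j^2,t_j^2\}\le|\theta_j|^{2(1-\beta)}t_j^{2\beta}$ and $(1+\gamma)\beta=\gamma$. These indices therefore contribute at most $LT^{-\gamma}=Ln^{-\omega}$.

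*Part 2.* If $\omega\le\beta=\gamma/(1+\gamma)$, Proposition 2 gives $\kappa\le k-\omega D$, which is the claim. If $\omega>\beta$, apply Proposition 2 with the exponent $\beta$. It gives

$$\kappa\le k-\beta D=\beta-\delta(1-\beta)<\omega,$$

contrary to the hypothesis.

*Part 3.* Since $\delta>0$, we have $\beta_k<\beta$, so we may assume $\beta_k<\omega\le\beta$. Suppose that the squared error is $O_p(n^{-\omega})$ at each $\varphi\in\mathcal S$. The sets

$$F_M=\{\varphi\in\mathcal S:\ \mathbb P_\varphi(\|\hat\varphi-\varphi\|^2>Mn^{-\omega})\le1/4\text{ for all }n\ge M\}$$

then cover $\mathcal S$. They are closed, by the continuity shown in Step 1 of Section A.4. So (7)–(9) hold for these sets.

Let $\Omega_0=\{\|\hat\varphi-\varphi_0\|^2\le Mn^{-\omega}\}$. Then $\mathbb P_{\varphi_0}(\Omega_0)\ge3/4$. Since $a_j^2>4Mn^{-\omega}$, we also have $\mathbb P_{\varphi_j}(\Omega_0)\le1/4$ for all $j\in\mathcal J$. Let $\bar\Lambda$ be the average of the $\Lambda_j$ over $\mathcal J$. By (8), $\mathbb E|\bar\Lambda-1|\ge1/2$.

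On the other hand, independence and (9) give

$$\mathbb E(\bar\Lambda-1)^2\le Cn^{k-\omega(D+1)}(\log n)^{2k}=Cn^{k(1-\omega/\beta_k)}(\log n)^{2k}\to0.$$

This is a contradiction. □

### A.6. Proof of Theorem 4

*Proof.* *Part 1.* The maximal squared bias of a weight on $W(s,L)$ is $L\sup_j(1-w_j)^2j^{-2s}$. If this equals $LJ^{-2s}$, then $w_j\ge(1-(j/J)^s)_+$ for all $j$. This gives Pinsker's formula

$$R_n^*=\inf_{J>0}\Big\{LJ^{-2s}+\frac1k\sum_j(1-(j/J)^s)_+^2v_j\Big\}\asymp n^{-2s/(2s+2b+1)}. \tag{11}$$

We use weakly geometric blocks, as in Cavalier and Tsybakov (2002). Let $n\ge3$ and $\epsilon=1/\log n$. Put $j_1=1$, $j_{i+1}=\lceil(1+\epsilon)j_i\rceil$ and $B_i=\{j:j_i\le j<j_{i+1}\}$. Then

$$\max B_i\le(1+\epsilon)j_i,\qquad N_{B_i}\le\frac{Cj_i^{2b+1}}{n},\qquad\frac{v_{B_i}}{N_{B_i}}\le\frac{C}{\epsilon j_i}. \tag{12}$$

Let $J_0=n^{1/(2s_0+2b+1)}\log n$. On the $O(\log^2n)$ blocks with $j_i\le J_0$, apply (3) with

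$$t^2=v_{B_i}+\epsilon^2N_{B_i}.$$

Estimate the remaining coefficients by zero. This costs at most $LJ_0^{-2s}=o(R_n^*)$, because $s\ge s_0$ and $s>0$. It remains to sum the three terms of Proposition 1.

*First term.* For any $J$, bound the minimum by its value at $w=(1-(\max B_i/J)^s)_+$. For $j\in B_i$,

$$w\le(1-(j/J)^s)_+,\qquad1-w\le(1+\epsilon)^s(j/J)^s.$$

By (11), the sum of the first terms is at most $(1+\epsilon)^{2s}R_n^*$.

*Second term.* The blocks with $j_i<\epsilon^{-3}$ contribute at most $n^{-1}(\log n)^{O(1)}$. On the other blocks, (12) gives $t^2+t\sqrt{N_{B_i}}\le C\epsilon N_{B_i}$. Use this bound when $j_i\le J_1:=(n/\epsilon)^{1/(2s+2b+1)}$, and the bound $\|\theta_{B_i}\|^2$ otherwise. These blocks contribute

$$O(\epsilon J_1^{2b+1}/n+J_1^{-2s})=O\big((\epsilon/n)^{2s/(2s+2b+1)}\big)=o(R_n^*).$$

*Third term.* By (12), block $i$ contributes at most $C\epsilon^{-3(k-1)}j_i^{2b+2-k}/n$. The sum is at most

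$$(\log n)^{O(1)}\,\frac{\max\{1,J_0^{2b+2-k}\}}{n}\le(\log n)^{O(1)}\,n^{-\min\{1,\kappa_0\}}.$$

This is $o(R_n^*)$ when $2s/(2s+2b+1)<\kappa_0$. All these bounds are uniform over $W(s,L)$ and over the noise laws, so (4) follows.

*Part 2.* Apply Proposition 2 with $p=2$, $\gamma=s_0/b$, $\delta=1/(2b)$ and $\omega=2s_0/(2s_0+2b+1)$. We have $\omega\le\gamma/(1+\gamma)$ and

$$k-\omega D=k-\frac{2s_0(k-1)+2bk+1}{2s_0+2b+1}=\kappa_0.$$

*The threshold.* If $k\ge2b+2$, take $s_0=0$ in part 1. Then $\kappa_0\ge1$, so (4) holds for all $s,L>0$.

If $k<2b+2$, then $\kappa_0<1$ for every $s_0>0$. Fix such an $s_0$, and choose $s$ with $2s/(2s+2b+1)>\kappa_0$. The finite $\varphi_0$ of part 2 lies in $W(s,L)$ for some $L$. An estimator with the optimal rate for smoothness $s_0$ therefore exceeds $R_n^*(s,L)$ at $\varphi_0$ by a power of $n$. □
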